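\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Ex}[1]{\mathbb{E}\!\left(#1\right)}
\newcommand{\Cov}[1]{\textup{Cov}\left[#1\right]}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title[Convergence rates for a discretized Kalman filter]{Convergence rates for a spatially discretized Kalman filter with and without exponential stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Aalto's reduced-order Kalman filter for discrete-time infinite dimensional systems with finite dimensional Gaussian noise. Its mean square distance from the full state estimate is known to be $\mathcal O(\eps^2)$ at the infinite time limit, where $\eps$ is the approximation error of the discretization. That result assumes a uniformly smooth state, a state covariance dominated by the stationary one, and an exponentially stable full filter. Under the same assumptions we obtain $o(\delta^2)$ uniformly in time, where $\delta\le\eps$ is not limited by the order of the elements.

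We then drop the stability assumption on the filter and show that the estimates still converge uniformly in time. If, in addition, the state operator is similar to a contraction and the impulse response is square summable with weight $(1+j)^{2\alpha}$, the error at the infinite time limit is $\mathcal O(\delta^\gamma)$ with $\gamma=\min\{2\alpha,4\alpha/(2\alpha+1)\}$. For every $\alpha>0$ this is the exact worst-case order over that class of systems.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy that is lost when a Kalman filter for an infinite dimensional system stores only a finite dimensional projection of its estimate. We look for the rate at which the loss vanishes as the projection is refined, and for the stability properties that such a rate requires.

The system is
\begin{equation}\label{eq:system}
\begin{cases}
x_k=Ax_{k-1}+Bu_k,\\
y_k=Cx_k+w_k,\\
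x_0\sim N(0,S_0),
\end{cases}
\end{equation}
on a separable Hilbert space $\sX$, with $A\in\sL(\sX)$, $B\in\sL(\mathbb C^q,\sX)$, $C\in\sL(\sX,\mathbb C^m)$ and $S_0$ of trace class. The variables $x_0$, $u_k\sim N(0,I)$ and $w_k\sim N(0,I)$ are all independent. Other positive definite noise covariances can be absorbed into $B$ and $C$, and a known mean can be subtracted. Complex Gaussian variables are taken to be circularly symmetric. Real systems are included, since they have the same covariance equations as their complexifications.

For $P\ge0$ put $\tilde P=APA^*+BB^*$ and
\[
\Sigma(P)=I+C\tilde PC^*,\qquad \sR(P)=\tilde P-\tilde PC^*\Sigma(P)^{-1}C\tilde P .
\]
Completing the square shows that
\begin{equation}\label{eq:min}
\sR(P)\le (I-KC)\tilde P(I-KC)^*+KK^*\qquad\text{for all }K\in\sL(\mathbb C^m,\sX),
\end{equation}
with equality for $K=K(P):=\tilde PC^*\Sigma(P)^{-1}$. In particular, $\sR$ is monotone. The full state estimate $\hat x_k=\Ex{x_k|y_1,\dots,y_k}$ has error covariance $P_k^{(F)}=\sR^k(S_0)$ and satisfies
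\begin{equation}\label{eq:KF}
\hat x_k=A\hat x_{k-1}+K_k\nu_k,\qquad \hat x_0=0,\qquad K_k=K\big(P^{(F)}_{k-1}\big).
\end{equation}
The innovations $\nu_k=y_k-CA\hat x_{k-1}$ are independent, with covariances $\Sigma(P^{(F)}_{k-1})\ge I$; see \cite{AM} and \cite[Section~1]{Aalto}.

Let $\Pi_s$ be an orthogonal projection of rank $n$, written as $\Pi_s=\Pi^*\Pi$ with $\Pi:\sX\to\mathbb C^n$ and $\Pi\Pi^*=I$. Aalto \cite{Aalto} introduced the reduced-order filter
\begin{equation}\label{eq:reduced}
\tilde x_0=0,\qquad \tilde x_k=\Pi\,\Ex{x_k|\tilde x_{k-1},y_k},\qquad Q_k\tilde x_k=\Ex{x_k|\tilde x_k},
\end{equation}
and studied the discrepancy
\[
\sE_k:=\Ex{\norm{Q_k\tilde x_k-\hat x_k}_{\sX}^2}
\]
under the following assumptions. Here $\sX_1$ is a Hilbert space continuously embedded in $\sX$.
\begin{itemize}
\item[(i)] $x_k\in\sX_1$ almost surely, and $c_{\rm s}:=\sup_k\Ex{\norm{x_k}_{\sX_1}^2}<\infty$.
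\item[(ii)] $S:=\sum_{j\ge0}A^jBB^*A^{*j}$ is of trace class, and $S_0\le S$.
\item[(iii)] $K_k\to K$, and the spectral radius of $\Phi:=A-KCA$ is less than one.
\end{itemize}
In \cite{Aalto}, $K$ is the limit gain for $S_0=0$. Its stability implies $K_k\to K$ for every $S_0$ by \cite[Lemma~3.4]{Aalto}, a result of Hager and Horowitz \cite{HH}. Put $\eps=\norm{I-\Pi_s}_{\sL(\sX_1,\sX)}$ and $L=\|\sum_{t\ge0}\Phi^{*t}\Phi^t\|$. The main result \cite[Theorem~4.1]{Aalto} states that, for sufficiently small $\eps$,
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\sE_k\le\big(1+L\norm{\Phi}^2\big)c_{\rm s}\,\eps^2+\mathcal O(\eps^4).
\end{equation}
Weakening (ii) and (iii) is raised as a problem in \cite[Section~6.2]{Aalto}. The same paper reports a wave equation experiment with an error of about $h^7$ in the mesh size $h$, where \eqref{eq:old} gives $h^2$.

We address both the assumptions and the rate. Our bounds use
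\begin{equation}\label{eq:delta}
\delta:=\sup\{\norm{x}_{\sX}:\ \Pi x=0,\ \norm{x}_{\sX_1}\le1\}\le\eps .
\end{equation}
Under (i)--(iii), Theorem~\ref{thm:stable} gives $\sup_k\sE_k=o(\delta^2)$, through an inequality valid for every projection. Under (iii), it also gives $\mathcal O(\delta^2)$ when the state is bounded in $\sX_1$ only modulo a finite dimensional subspace. This allows unstable systems.

The main result is Theorem~\ref{thm:main}, which does not assume (iii). It shows that (ii) alone implies $\sup_k\sE_k\to0$ as $\Pi_s\to I$ strongly. It also gives a rate under two conditions that involve only $A$ and $B$:
\begin{itemize}
\item[(iv)] There is an operator $W$ with $I\le W\le\kappa I$ and $A^*WA\le W$. That is, $A$ is a contraction in an equivalent Hilbert norm.
\item[(v)] $c_{\rm d}:=\sum_{j\ge0}(1+j)^{2\alpha}\norm{A^jB}_{HS}^2<\infty$ for some $\alpha>0$.
\end{itemize}
Assuming (i), (ii), (iv) and (v), we prove
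\begin{equation}\label{eq:gamma}
\limsup_{k\to\infty}\sE_k\le c\,\delta^{\gamma},\qquad
\gamma:=\min\Big\{2\alpha,\ \frac{4\alpha}{2\alpha+1}\Big\},
\end{equation}
and we show that this order is attained in the worst case over such systems.

Section~\ref{sec:estimate} bounds the information that is discarded in one step. Section~\ref{sec:cov} studies how these losses accumulate. Without (iii) the closed loop need not damp them at a uniform rate. We therefore bound their effect on the output prediction by determinant inequalities, and then transfer that bound to the state. The two theorems are proved in Section~\ref{sec:error}. Section~\ref{sec:examples} contains the lower bounds, including one fixed system for which the order $\eps^2$ fails without (iii). It also shows that the error in the wave equation example of \cite{Aalto} decays faster than exponentially in $1/h$.

Optimal reduced-order estimators were characterized by Bernstein and Hyland \cite{BH}, and Galerkin approximations of the continuous time filter were analyzed by Germani, Jetto and Piccioni \cite{GJP}. Since \cite{Aalto}, Majda and Tong \cite{MT} have bounded the errors of two-scale reduced filters by comparison with Kalman filters for inflated systems. Bishop, Del Moral and Pathiraja \cite{BDP} have proved time-uniform perturbation bounds for finite dimensional Kalman--Bucy filters. Van Hulst, Heemels and Antunes \cite{HHA} have shown convergence of basis function approximations for integro-difference models. These works treat other filters. For \eqref{eq:reduced}, we know of no a priori bound better than \eqref{eq:old}. The comparison with a system driven by additional noise, which we use in Lemma~\ref{lem:output}, is taken from \cite{Aalto}. Other borrowed tools are credited where they appear.

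\subsubsection*{Notation}
Unmarked operator norms are those of the spaces in \eqref{eq:system}. The Hilbert--Schmidt norm is $\norm{\cdot}_{HS}$, and ${}^+$ denotes the pseudoinverse. We write $\Cov{\xi}$ for the covariance operator of $\xi$, and $S_k=\Cov{x_k}$. Constants $c$ may change from line to line but never depend on $\Pi$ or $k$. Under (ii) we have $S=ASA^*+BB^*$, hence $S_k\le S$ for all $k$, and we put
\[
\theta(t):=\tr(A^tSA^{*t})=\sum_{j\ge t}\norm{A^jB}_{HS}^2 .
\]
This sequence decreases to zero. A sum over $t<T$ starts from $t=0$.

\section{The loss in one reduction step}\label{sec:estimate}

For $\xi\sim N(0,V)$ in $\sX$, define
\[
V_{/\Pi}:=\Cov{\xi-\Ex{\xi|\Pi\xi}}=V-V\Pi^*(\Pi V\Pi^*)^+\Pi V .
\]
This is the shorted operator of Krein and of Anderson and Trapp \cite{AT}. Since the conditional expectation is the best linear estimate,
\begin{equation}\label{eq:short}
V_{/\Pi}\le(I-Q\Pi)V(I-Q\Pi)^*\qquad\text{for all }Q\in\sL(\mathbb C^n,\sX),
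\end{equation}
with equality for $Q=V\Pi^*(\Pi V\Pi^*)^+$. Consequently $V\mapsto V_{/\Pi}$ is monotone and $V_{/\Pi}\le V$.

Let $P_k=\Cov{x_k-Q_k\tilde x_k}$, so that $P_0=S_0$ and $P_k\le S_k$. Put $z_k=\Ex{x_k|\tilde x_{k-1},y_k}$ and $M_k=\Cov{z_k-Q_k\tilde x_k}$.

\begin{lemma}\label{lem:step}
For $k\ge1$ we have $P_k=\sR(P_{k-1})+M_k$ and $M_k\le(S_k)_{/\Pi}$.
\end{lemma}

\begin{proof}
Given $\tilde x_{k-1}$, the state $x_{k-1}$ is Gaussian with covariance $P_{k-1}$. One Kalman step therefore gives $\Cov{x_k-z_k}=\sR(P_{k-1})$. The variable $x_k-z_k$ is independent of $(\tilde x_{k-1},y_k)$, and hence of $z_k-Q_k\tilde x_k$. This proves the equation. By the tower property, $Q_k\tilde x_k=\Ex{z_k|\Pi z_k}$, so $M_k=(\Cov{z_k})_{/\Pi}$. Finally, $\Cov{z_k}\le S_k$.
\end{proof}

The equation is the Riccati equation of \cite[Section~3]{Aalto}, where $M_k$ is estimated by taking $Q=\Pi^*$ in \eqref{eq:short}. The operator $(S_k)_{/\Pi}$ occurs in \cite[Section~6.1]{Aalto} as part of a heuristic implementation. Under (ii) we define
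\[
M:=S_{/\Pi},\qquad \sigma:=\tr M .
\]
Then $M_k\le M\le S$ and $\sigma\le\tr\big((I-\Pi_s)S(I-\Pi_s)\big)$. In particular, $\sigma\to0$ when $\Pi_s\to I$ strongly.

The next lemma uses a familiar principle of optimal recovery (see, e.g., \cite{Owhadi}): the reconstruction error is as smooth as the signal and is annihilated by the measurements.

\begin{lemma}\label{lem:smooth}
Assumption (i) implies $\sum_{j\ge0}\norm{A^jB}^2_{HS(\mathbb C^q,\sX_1)}\le c_{\rm s}$. If (ii) also holds, then
\[
\sigma\le r(\Pi)\,\delta^2,
\]
where $0\le r(\Pi)\le c_{\rm s}$, and $r(\Pi)\to0$ along every sequence of projections with $\delta\to0$.
\end{lemma}

\begin{proof}
For $j<k$, the operator $A^jB$ is the cross covariance of $x_k$ and $u_{k-j}$. This expectation can be taken in $\sX_1$, and Bessel's inequality gives the first claim.

It follows that $\Gamma v=\sum_jA^jBv_j$ defines a Hilbert--Schmidt operator from $\ell^2(\mathbb N_0;\mathbb C^q)$ to $\sX_1$. If $J:\sX_1\to\sX$ is the embedding, then $S=(J\Gamma)(J\Gamma)^*$. Put $F=\Pi J\Gamma$. The orthogonal projection onto $\ker F$ is $\Theta=I-F^*(FF^*)^+F$, so $M=J\Gamma\Theta(J\Gamma)^*$. The range of $\Gamma\Theta$ lies in $\sX_1\cap\ker\Pi$. Hence
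\[
\sigma=\norm{J\Gamma\Theta}_{HS}^2\le\delta^2r(\Pi),\qquad r(\Pi):=\norm{\Gamma\Theta}_{HS}^2\le c_{\rm s}.
\]
If $\delta\to0$, then $\Theta(J\Gamma)^*\to0$. Thus $\Theta\to0$ strongly on the closure of the range of $(J\Gamma)^*$. This closure is $(\ker\Gamma)^\perp$ because $J$ is injective. For an orthonormal basis $\{f_i\}$ of $\sX_1$, dominated convergence now gives $r(\Pi)=\sum_i\norm{\Theta\Gamma^*f_i}^2\to0$.
\end{proof}

\section{The error covariance inequalities}\label{sec:cov}

Define
\[
D_k:=P_k-P_k^{(F)},\qquad \Phi_k:=A-K_kCA,\qquad \eta_k:=\tr(CAD_kA^*C^*).
\]
Since $x_k-\hat x_k$ is independent of $y_1,\dots,y_k$, we have $D_k=\Cov{\hat x_k-Q_k\tilde x_k}$. Thus $0\le D_k\le S_k$ and $\sE_k=\tr D_k$. The number $\eta_k$ is the excess mean square error of the reduced-order filter in predicting $y_{k+1}$.

Lemma~\ref{lem:step}, the monotonicity of $\sR$, and \eqref{eq:min} with the gain $K_k$ give
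\begin{equation}\label{eq:D}
D_0=0,\qquad M_k\le D_k\le\Phi_kD_{k-1}\Phi_k^*+M_k .
\end{equation}
This is all that is needed when (iii) holds. The rest of the section prepares for the case when it does not. We first bound $D_k$ in terms of the numbers $\eta_j$ and the powers of $A$.

\begin{lemma}\label{lem:window}
Assume (ii). Let $Z\in\sL(\sX)$, $1\le T\le k$, and $\bar\eta=\max_{k-T\le j<k}\eta_j$. Put $f_t=\norm{ZA^tK_{k-t}}_{HS}$. Then
\begin{equation}\label{eq:window}
\tfrac12\tr(ZD_kZ^*)\le\tr(ZA^TSA^{*T}Z^*)+\sum_{t<T}\tr(ZA^tMA^{*t}Z^*)+\bar\eta\Big(\sum_{t<T}f_t\Big)^2
\end{equation}
and
\begin{equation}\label{eq:gains}
\sum_{t=i}^{T-1}f_t^2\le\tr(ZA^iSA^{*i}Z^*),\qquad 0\le i<T.
\end{equation}
\end{lemma}

\begin{proof}
Put $a_t=\|ZA^tD_{k-t}^{1/2}\|_{HS}$ and $\mu_t=\tr(ZA^tMA^{*t}Z^*)$. For $t<T$, \eqref{eq:D} gives
\[
a_t^2\le\big\|ZA^t(A-K_{k-t}CA)D_{k-t-1}^{1/2}\big\|_{HS}^2+\mu_t
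\le\big(a_{t+1}+\bar\eta^{1/2}f_t\big)^2+\mu_t .
\]
For nonnegative numbers, $\sqrt{(a+b)^2+\mu}\le\sqrt{a^2+\mu}+b$. Downward induction on $t$ therefore yields
\[
a_t\le\Big(a_T^2+\sum_{j=t}^{T-1}\mu_j\Big)^{1/2}+\bar\eta^{1/2}\sum_{j=t}^{T-1}f_j .
\]
Take $t=0$, square, and use $D_{k-T}\le S$ to obtain \eqref{eq:window}.

By \eqref{eq:KF}, $ZA^i\hat x_{k-i}=\sum_{t=i}^{k-1}ZA^tK_{k-t}\nu_{k-t}$. The innovations are independent with covariances at least $I$, and $\Cov{\hat x_{k-i}}\le S$. Taking the mean square gives \eqref{eq:gains}.
\end{proof}

For a contraction, the squared norm of a decaying state is the sum of the energies that it dissipates at later times. This is the defect operator decomposition of Sz.-Nagy and Foia\c{s} \cite{NF}. We apply Lemma~\ref{lem:window} to each term of that sum and add the results by an inequality of Hardy type.

\begin{lemma}\label{lem:state}
Assume (ii) and (iv). With $T$, $k$ and $\bar\eta$ as in Lemma~\ref{lem:window},
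\begin{equation}\label{eq:state}
\sE_k\le2\kappa\Big(\theta(T)+T\sigma+21\,\bar\eta\sum_{j\ge0}\min\{j+1,T\}\norm{A^jB}_{HS}^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=(W-A^*WA)^{1/2}$. If $0\le V\le S$, then $\tr(WA^sVA^{*s})\le\kappa\theta(s)\to0$. By telescoping,
\[
\sum_{s\ge0}\tr(\Delta A^sVA^{*s}\Delta)=\tr(WV).
\]
Use \eqref{eq:window} with $Z=\Delta A^s$ and sum over $s$. Since $\tr(WA^tMA^{*t})\le\tr(WM)\le\kappa\sigma$, we get
\[
\tfrac12\sE_k\le\kappa\theta(T)+\kappa T\sigma+\bar\eta\sum_{s\ge0}H_s,
\]
where $H_s=(\sum_{t<T}f_{s,t})^2$ and $f_{s,t}=\norm{\Delta A^{s+t}K_{k-t}}_{HS}$. By \eqref{eq:gains}, $\sum_{t=i}^{T-1}f_{s,t}^2\le g_{s+i}$, where
\[
g_j:=\tr(\Delta A^jSA^{*j}\Delta)=\tr\big(WA^j(S-ASA^*)A^{*j}\big)\le\kappa\norm{A^jB}_{HS}^2 .
\]

For $s\ge T$, the Cauchy--Schwarz inequality gives $H_s\le Tg_s$. For $s<T$, we insert weights and then sum by parts:
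\begin{align*}
H_s&\le\Big(\sum_{t\ge0}(s+t+1)^{-3/2}\Big)\sum_{t<T}(s+t+1)^{3/2}f_{s,t}^2\\
&\le\frac{3}{(s+1)^{1/2}}\Big((s+1)^{3/2}g_s+\frac32\sum_{s<j<2T}(j+1)^{1/2}g_j\Big).
\end{align*}
Because $\sum_{s<j}(s+1)^{-1/2}\le2j^{1/2}$, it follows that
\[
\sum_{s\ge0}H_s\le3\sum_{s\ge0}\min\{s+1,T\}g_s+9\sum_{j<2T}(j+1)g_j\le21\sum_{j\ge0}\min\{j+1,T\}g_j. \qedhere
\]
\end{proof}

It remains to estimate $\eta_k$. Put
\[
\ell(P)=\log\det\Sigma(P),\qquad \ell_t^-=\ell(\sR^t(0)),\qquad \ell_t^+=\ell(\sR^t(S)).
\]
Since $\sR(0)\ge0$ and $\sR(S)\le S$, the sequence $\ell_t^-$ increases, $\ell_t^+$ decreases, and $\ell_t^-\le\ell_t^+$.

\begin{lemma}\label{lem:output}
Assume (ii) and put $b=1+\norm{C}^2\tr S$. The sequences $\ell_t^\pm$ have a common limit $\ell_\infty$. For $T\ge1$ and $k\ge2T$,
\begin{equation}\label{eq:eta1}
\eta_k\le b\Big(\ell_T^+-\ell_k^-+4T\norm{C}^2\sigma\max_{t\le2T}\norm{A^t}^2\Big).
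\end{equation}
If (iv) also holds, then
\begin{equation}\label{eq:eta2}
\limsup_{k\to\infty}\eta_k\le b\norm{C}\sqrt{m\kappa\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Sigma(P_k^{(F)})\le\Sigma(P_k)\le bI$. Concavity of $\log\det$ gives
\[
\ell(P_k)-\ell(P_k^{(F)})\ge\tr\big(\Sigma(P_k)^{-1}CAD_kA^*C^*\big)\ge\eta_k/b .
\]
As $P_k^{(F)}\ge\sR^k(0)$, we conclude that
\begin{equation}\label{eq:etaell}
\eta_k\le b\big(\ell(P_k)-\ell_k^-\big).
\end{equation}

Define $P_0'=S$ and $P_t'=\sR(P_{t-1}')+M$. Then $P_t'\ge\sR^t(S)$. Starting from $P_{k-t}\le S$ and using Lemma~\ref{lem:step}, we also get
\begin{equation}\label{eq:compare}
P_k\le P_t'\qquad\text{for every }0\le t\le k .
\end{equation}
The operators $P_t'$ are the filtering error covariances of the system
\[
x_t'=Ax_{t-1}'+Bu_t+d_t,\qquad y_t'=C(Ax_{t-1}'+Bu_t)+w_t,
\]
where $x_0'\sim N(0,S)$ and $d_t\sim N(0,M)$ are further independent variables. Its innovation at time $t+1$ has covariance $\Sigma(P_t')$.

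Write the covariance matrix of $(y_1',\dots,y_N')$ as $I+Y_u+Y_x+Y_d$. The four terms are the contributions of $w$, $u$, $x_0'$ and $d$. The determinant of this matrix is the product of the determinants of the innovation covariances. The same holds when $d$, or both $d$ and $x_0'$, are set to zero. Therefore
\begin{gather*}
\sum_{t<N}\ell_t^-=\log\det(I+Y_u),\qquad \sum_{t<N}\ell_t^+=\log\det(I+Y_u+Y_x),\\
\sum_{t<N}\ell(P_t')=\log\det(I+Y_u+Y_x+Y_d).
\end{gather*}
For matrices $Y,Z\ge0$,
\[
\log\frac{\det(I+Y+Z)}{\det(I+Y)}=\log\det\big(I+Z^{1/2}(I+Y)^{-1}Z^{1/2}\big)\le\log\det(I+Z)\le\tr Z .
\]
It follows that $\sum_{t<N}(\ell_t^+-\ell_t^-)\le\tr Y_x\le\norm{C}^2\sum_{t=1}^N\theta(t)=o(N)$, so the two limits agree. It also follows that
\begin{equation}\label{eq:budget}
\sum_{t<N}\big(\ell(P_t')-\ell_t^+\big)\le\log\det(I+Y_d)\le\tr Y_d\le N^2\norm{C}^2\sigma\max_{t\le N}\norm{A^t}^2 .
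\end{equation}
The terms on the left are nonnegative. For $N=2T$, at least one term with $T\le t<2T$ is at most $1/T$ times the right hand side. For this $t$ we have $\ell_t^+\le\ell_T^+$, and \eqref{eq:etaell} and \eqref{eq:compare} give \eqref{eq:eta1}.

Under (iv) we can estimate $\log\det(I+Y_d)$ better. Let $V_t$ be the filtering error covariances of the auxiliary system with $u=0$ and $x_0'=0$. Put
\[
\tilde V_t=AV_tA^*,\qquad G_t=C\tilde V_tC^*,\qquad J_t=\tilde V_tC^*(I+G_t)^{-1}C\tilde V_t .
\]
Then $V_0=0$, $V_{t+1}=\tilde V_t-J_t+M$, and $\det(I+Y_d)=\prod_{t<N}\det(I+G_t)$. By (iv),
\[
0\le\tr(WV_{t+1})\le\tr(WV_t)-\tr J_t+\kappa\sigma,
\]
so $\sum_{t<N}\tr J_t\le N\kappa\sigma$. Let $\lambda_1,\dots,\lambda_{Nm}$ be the eigenvalues of $G_0,\dots,G_{N-1}$. Since $CJ_tC^*=G_t^2(I+G_t)^{-1}$, we have $\sum_i\lambda_i^2/(1+\lambda_i)\le N\norm{C}^2\kappa\sigma$. The elementary inequality $\log(1+\lambda)\le\lambda/\sqrt{1+\lambda}$ and the Cauchy--Schwarz inequality give
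\[
\log\det(I+Y_d)\le N\norm{C}\sqrt{m\kappa\sigma}.
\]
By \eqref{eq:compare} and the first inequality in \eqref{eq:budget}, for $k\ge N$,
\[
\ell(P_k)\le\frac1N\sum_{t<N}\ell(P_t')\le\frac1N\sum_{t<N}\ell_t^++\norm{C}\sqrt{m\kappa\sigma}.
\]
Insert this in \eqref{eq:etaell}, let $k\to\infty$, and then let $N\to\infty$.
\end{proof}

\section{Error analysis}\label{sec:error}

We prove two theorems. The first keeps the exponential stability of the full state filter, and the second does without it.

\begin{theorem}\label{thm:stable}
Consider the system \eqref{eq:system} and the filter \eqref{eq:reduced}, and assume (iii). There is a constant $\Lambda$, independent of $\Pi$, with the following properties.
\begin{itemize}
\item[(a)] For every $\Pi$,
\[
\sup_k\tr M_k\le\sup_k\sE_k\le\Lambda\sup_k\tr M_k .
\]
The same inequalities hold with $\limsup_k$ in place of $\sup_k$.
\item[(b)] If (i) and (ii) hold, then for every $\Pi$,
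\[
\sup_k\sE_k\le\Lambda\,r(\Pi)\,\delta^2,\qquad \limsup_{k\to\infty}\sE_k\le L\,r(\Pi)\,\delta^2,
\]
with $r(\Pi)\le c_{\rm s}$ from Lemma~\ref{lem:smooth}. In particular, $\sup_k\sE_k=o(\delta^2)$ as $\delta\to0$.
\item[(c)] In place of (i) and (ii), suppose that each $x_k$ is square integrable in $\sX_1$ and that
\[
\sup_k\Ex{\operatorname{dist}_{\sX_1}(x_k,\sU)^2}<\infty
\]
for some finite dimensional subspace $\sU\subset\sX_1$. Then there are $c,\delta_0>0$ such that $\sup_k\sE_k\le c\,\delta^2$ whenever $\delta\le\delta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $0\le t<k$ let $\Phi_{k,t}=\Phi_k\Phi_{k-1}\cdots\Phi_{k-t+1}$, with $\Phi_{k,0}=I$. Choose $N$ with $\norm{\Phi^N}<1/2$. Since $\Phi_k\to\Phi$ in norm, $\norm{\Phi_{k,N}}\le1/2$ for all large $k$. Hence $\norm{\Phi_{k,t}}\le c\,2^{-t/N}$ for all $k>t$, and
\[
\Lambda:=\sum_{t\ge0}\sup_{k>t}\norm{\Phi_{k,t}}^2<\infty .
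\]
Iterating \eqref{eq:D} gives
\begin{equation}\label{eq:iterate}
M_k\le D_k\le\sum_{t<k}\Phi_{k,t}M_{k-t}\Phi_{k,t}^* .
\end{equation}
Taking traces proves (a). For the upper limit, use the reverse Fatou lemma.

For (b), recall that $M_k\le M$, so $\sup_k\sE_k\le\Lambda\sigma$. For fixed $t$ we have $\Phi_{k,t}\to\Phi^t$. Dominated convergence in \eqref{eq:iterate} gives $\limsup_k\sE_k\le\sum_t\tr(\Phi^tM\Phi^{*t})\le L\sigma$. Now apply Lemma~\ref{lem:smooth}.

For (c), write $|x|_1=\operatorname{dist}_{\sX_1}(x,\sU)$. Let $c_0$ be the norm of the embedding $\sX_1\to\sX$, and choose $c_1>0$ so that $\norm{v}_{\sX_1}\le c_1\norm{v}_{\sX}$ on $\sU$. Splitting $x\in\sX_1$ orthogonally along $\sU$ shows that
\[
\norm{x}_{\sX_1}\le(1+c_0c_1)|x|_1+c_1\norm{x}_{\sX}.
\]
If $\Pi x=0$ and $\delta\le1/(2c_1)$, it follows that $\norm{x}_{\sX}\le2(1+c_0c_1)\delta|x|_1$. We apply this to $\xi_k=x_k-\Ex{x_k|\Pi x_k}$, which lies in $\sX_1\cap\ker\Pi$ almost surely. Conditional expectation commutes with the orthogonal projection of $\sX_1$ onto $\sU^\perp$, so $\Ex{|\xi_k|_1^2}\le\Ex{|x_k|_1^2}$. By Lemma~\ref{lem:step}, $\tr M_k\le\Ex{\norm{\xi_k}_{\sX}^2}\le c\,\delta^2$, and (a) finishes the proof.
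\end{proof}

Since $L\le1+L\norm{\Phi}^2$ and $\delta\le\eps$, part (b) implies \eqref{eq:old} without the remainder term and without the smallness condition. Part (c) allows exponentially growing states. Its condition on $x_k$ holds, for example, in the following situation: $A\in\sL(\sX_1)$, the range of $B$ lies in $\sX_1$, $x_0$ is square integrable in $\sX_1$, and the operator induced by $A$ on $\sX_1/\sU$ has spectral radius less than one for some finite dimensional $A$-invariant $\sU$.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system} and the filter \eqref{eq:reduced}, and assume (ii).
\begin{itemize}
\item[(a)] We have $\sup_k\sE_k\to0$ along every sequence of projections with $\sigma\to0$, and in particular whenever $\Pi_s\to I$ strongly.
\item[(b)] If (iv) and (v) hold, then for every $\Pi$,
\[
\limsup_{k\to\infty}\sE_k\le c\,\sigma^{\gamma/2},\qquad \gamma=\min\Big\{2\alpha,\ \frac{4\alpha}{2\alpha+1}\Big\}.
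\]
The constant $c$ depends only on $\alpha$ and on upper bounds for $m$, $\kappa$, $\norm{C}$ and $c_{\rm d}$. If (i) also holds, then
\[
\limsup_{k\to\infty}\sE_k\le c\,r(\Pi)^{\gamma/2}\delta^\gamma\le c\,c_{\rm s}^{\gamma/2}\norm{I-\Pi_s}_{\sL(\sX_1,\sX)}^{\gamma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) All limits in this paragraph are taken along the sequence of projections. The operators $\Phi_k$ do not depend on $\Pi$. Hence \eqref{eq:D} shows that $\sE_k\to0$ and $\eta_k\to0$ for each fixed $k$. Together with \eqref{eq:eta1}, this gives $\limsup\,(\sup_k\eta_k)\le b(\ell_T^+-\ell_T^-)$ for every $T$. Thus $\sup_k\eta_k\to0$. Lemma~\ref{lem:window} with $Z=I$ gives, for $k\ge T$,
\[
\tfrac12\sE_k\le\theta(T)+\sigma\sum_{t<T}\norm{A^t}^2+T\tr(S)\sup_j\eta_j .
\]
Therefore $\limsup\,(\sup_k\sE_k)\le2\theta(T)$, and $T$ is arbitrary.

(b) If $\sigma=0$, then $D_k=0$ by \eqref{eq:D}. If $\sigma\ge1$, use $\sE_k\le\tr S\le c_{\rm d}$. So let $0<\sigma<1$. By (v),
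\[
\theta(T)\le c_{\rm d}T^{-2\alpha},\qquad
\sum_{j\ge0}\min\{j+1,T\}\norm{A^jB}_{HS}^2\le c_{\rm d}T^{\max\{1-2\alpha,0\}}.
\]

Suppose first that $\alpha\le1/2$. Then \eqref{eq:state} and \eqref{eq:eta2} give
\[
\limsup_{k\to\infty}\sE_k\le c\big(T^{-2\alpha}+T\sigma+T^{1-2\alpha}\sigma^{1/2}\big).
\]
For $T=\lceil\sigma^{-1/2}\rceil$, the right hand side is at most $c\,\sigma^\alpha$.

Suppose next that $\alpha>1/2$. By Lemma~\ref{lem:predictor} in the appendix, $\ell_T^+-\ell_\infty\le cT^{-2\alpha}$. By (iv), $\norm{A^t}^2\le\kappa$. Thus \eqref{eq:eta1} gives $\limsup_k\eta_k\le c(T^{-2\alpha}+T\sigma)$, and \eqref{eq:state} gives
\[
\limsup_{k\to\infty}\sE_k\le c\big(T^{-2\alpha}+T\sigma\big).
\]
For $T=\lceil\sigma^{-1/(2\alpha+1)}\rceil$, this is at most $c\,\sigma^{2\alpha/(2\alpha+1)}$.

The last assertion follows from Lemma~\ref{lem:smooth}.
\end{proof}

\begin{remark}\label{rem:poly}
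Under (i), assumption (v) follows from polynomial stability in the form
\begin{equation}\label{eq:poly}
\norm{A^t}_{\sL(\sX_1,\sX)}\le c_{\rm p}(1+t)^{-\alpha},\qquad t\ge0 .
\end{equation}
Indeed, writing $A^jB=A^{\lceil j/2\rceil}A^{\lfloor j/2\rfloor}B$ and using Lemma~\ref{lem:smooth} gives $c_{\rm d}\le2\cdot4^\alpha c_{\rm p}^2c_{\rm s}$.

A typical case is a system with weakly damped modes. Let $Ae_j=\lambda_je_j$ in an orthonormal basis $\{e_j\}_{j\ge1}$, with $|\lambda_j|=1-j^{-p}$, and let $\norm{x}_{\sX_1}^2=\sum_jj^{2s}|\langle x,e_j\rangle|^2$, where $p,s>0$. Then (iv) holds with $W=I$, and \eqref{eq:poly} holds with $\alpha=s/p$. Assumption (iii) fails for every $B$ and $C$, because a finite rank perturbation does not change the essential spectral radius.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Optimality of the rates}

We begin with a family for which the reduced-order filter can be solved explicitly. Let $\sX$ have an orthonormal basis $\{e_j\}$ indexed by $\mathbb N_0$ or by $\{0,\dots,T\}$. Take a square summable sequence $1=a_0\ge a_1\ge\dots>0$ and weights $\omega_j\ge1$. Define
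\begin{equation}\label{eq:shift}
Ae_j=\frac{a_{j+1}}{a_j}e_{j+1},\qquad Bu=ue_0,\qquad Cx=\langle x,e_0\rangle,\qquad x_0=0,
\end{equation}
with $Ae_T=0$ in the finite case, and let $\norm{x}_{\sX_1}^2=\sum_j\omega_j^2|\langle x,e_j\rangle|^2$. Then (ii) holds, (iv) holds with $W=I$, and
\[
c_{\rm s}=\sum_ja_j^2\omega_j^2,\qquad \norm{A^t}_{\sL(\sX_1,\sX)}=\sup_j\frac{a_{j+t}}{a_j\omega_j}.
\]
Here $x_k=\sum_{j<k}a_ju_{k-j}e_j$ and $y_k=u_k+w_k$, so $\hat x_k=\frac12\sum_{j<k}a_jy_{k-j}e_j$.

Let $\Pi_s$ be a coordinate projection whose first omitted index is $j_*\ge1$, and put $y_k=0$ for $k\le0$. We claim that $\tilde x_k=\frac12\Pi\sum_{j<j_*}a_jy_{k-j}e_j$. If this holds at time $k-1$, then $z_k=\frac12\sum_{j\le j_*}a_jy_{k-j}e_j$, and $\Pi$ removes the last term. The claim follows by induction, and it gives
\begin{equation}\label{eq:shifterror}
\lim_{k\to\infty}\sE_k=\frac12\sum_{j\ge j_*}a_j^2 .
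\end{equation}
Moreover, $\delta$ and $\eps$ both equal the supremum of $1/\omega_j$ over the omitted indices.

For example, take $a_j=e^{-j^2}$ and $\omega_j=2^{-j}e^{j^2}$, and retain the indices $j<n$. Then $\Phi=A$ has spectral radius zero, (i)--(iii) hold, and $\lim_k\sE_k\ge\frac124^{-n}\delta^2=\delta^{2+o(1)}$. So the exponent $2$ in Theorem~\ref{thm:stable}(b) cannot be increased. We next show that Theorem~\ref{thm:main}(b) is sharp.

\begin{theorem}\label{thm:sharp}
For each $\alpha>0$ there is a constant $c_\alpha$ with the following property. For every sufficiently small $\eps>0$ there are a system with $q,m\le2$, a space $\sX_1$, and a projection with $\delta=\norm{I-\Pi_s}_{\sL(\sX_1,\sX)}=\eps$, such that
\[
\liminf_{k\to\infty}\sE_k\ge\eps^\gamma/c_\alpha .
\]
The system satisfies (i), (ii), (iv), (v) and \eqref{eq:poly}, and $c_{\rm s}$, $\kappa$, $c_{\rm d}$, $c_{\rm p}$ and $\norm{C}$ are at most $c_\alpha$.
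\end{theorem}

\begin{proof}
We take $x_0=0$. By Remark~\ref{rem:poly}, conditions (ii) and (v) then follow from (i) and \eqref{eq:poly}.

\emph{The case $\alpha\ge1/2$.} Use \eqref{eq:shift} with indices up to $T=\lfloor\eps^{-2/(2\alpha+1)}\rfloor$. Set
\[
a_1=\dots=a_T=\eps,\qquad \omega_0=1,\quad \omega_1=1/\eps,\quad \omega_2=\dots=\omega_T=T^\alpha,
\]
and omit only the index $1$. Since $\eps\le T^{-\alpha-1/2}$, we have $c_{\rm s}\le3$ and $\norm{A^t}_{\sL(\sX_1,\sX)}\le T^{-\alpha}$ for $1\le t\le T$. Higher powers of $A$ vanish, so \eqref{eq:poly} holds with $c_{\rm p}=2^\alpha$. By \eqref{eq:shifterror}, $\lim_k\sE_k=T\eps^2/2\ge\eps^{4\alpha/(2\alpha+1)}/4$.

\emph{The case $\alpha<1/2$.} Here the filter will forget a small disturbance that masks a larger, weakly observed signal. Let $\eps\le1/2$, $\rho=1-\eps$ and $\sX=\mathbb C^4$. Consider
\[
\begin{aligned}
x_k^{(1)}&=u_k^{(1)}, & x_k^{(3)}&=\rho x_{k-1}^{(3)}+x_{k-1}^{(2)},\\
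x_k^{(2)}&=\eps x_{k-1}^{(1)}, & x_k^{(4)}&=\rho x_{k-1}^{(4)}+\eps^{\alpha+1/2}u_k^{(2)},\\
y_k^{(1)}&=x_k^{(1)}+w_k^{(1)},\qquad & y_k^{(2)}&=x_k^{(3)}+\eps^{1/2-\alpha}x_k^{(4)}+w_k^{(2)} .
\end{aligned}
\]
Let $\Pi_s$ omit the second coordinate, and put
\[
\norm{x}_{\sX_1}^2=|x^{(1)}|^2+\eps^{-2}|x^{(2)}|^2+\eps^{-2\alpha}\big(|x^{(3)}|^2+|x^{(4)}|^2\big).
\]
Then $\delta=\norm{I-\Pi_s}_{\sL(\sX_1,\sX)}=\eps$ and $\norm{C}\le\sqrt2$. Since $1-\rho^2\ge\eps$, we have $c_{\rm s}\le4$.

The quadratic form $|x^{(1)}|^2+|x^{(2)}|^2+|x^{(2)}+\rho x^{(3)}|^2+|x^{(4)}|^2$ is equivalent to $\norm{x}_{\sX}^2$, uniformly in $\eps$. It does not increase under $A$, because $\eps+\eps^2\le1$ and, by convexity,
\[
\big|\eps x^{(1)}+\rho(x^{(2)}+\rho x^{(3)})\big|^2\le\eps|x^{(1)}|^2+\rho|x^{(2)}+\rho x^{(3)}|^2 .
\]
This gives (iv). For $t\ge2$ we have
\[
A^tx=\rho^{t-2}\big(0,\ 0,\ \eps x^{(1)}+\rho x^{(2)}+\rho^2x^{(3)},\ \rho^2x^{(4)}\big).
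\]
Hence $\norm{A^t}_{\sL(\sX_1,\sX)}\le16\eps^\alpha e^{-\eps t}\le16t^{-\alpha}$, and \eqref{eq:poly} holds uniformly in $\eps$.

We claim that $\tilde x_k=(y_k^{(1)}/2,\xi_k)$, where $\xi_k$ is a linear function of $y_1^{(2)},\dots,y_k^{(2)}$. The input $u_j^{(1)}$ reaches the third coordinate only at time $j+2$. Therefore the three vectors
\[
\big(x_k^{(1)},y_k^{(1)}\big),\qquad \big(x_k^{(2)},y_{k-1}^{(1)}\big),\qquad \big(x_k^{(3)},x_k^{(4)},y_1^{(2)},\dots,y_k^{(2)}\big)
\]
are independent. If the claim holds at time $k-1$, the first two coordinates of $z_k$ are $y_k^{(1)}/2$ and $\eps y_{k-1}^{(1)}/2$, and the last two depend only on $(\xi_{k-1},y_k^{(2)})$. This proves the claim by induction. In particular, the reduced-order estimate of $x_k^{(4)}$ uses only the second output. With $s_k=\eps^{1/2-\alpha}x_k^{(4)}$, the fourth diagonal entry of $D_k$ gives
\begin{equation}\label{eq:gap}
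\sE_k\ge\eps^{2\alpha-1}\Big(\operatorname{Var}\Ex{s_k|y_j,\,j\le k}-\operatorname{Var}\mathbb E\big(s_k|y_j^{(2)},\,j\le k\big)\Big).
\end{equation}

For a stable matrix $A$, the Kalman error covariance has a limit that does not depend on the initial covariance \cite[Chapter~4]{AM}. We may therefore compute the limits of both variances for the stationary process observed over the infinite past.

The processes $s_k$ and $x_k^{(3)}$ are independent autoregressions with coefficient $\rho$ and noise variance $\eps^2$. When $y^{(1)}$ is available, we can subtract from $y^{(2)}$ the part of $x^{(3)}$ driven by $y^{(1)}/2$. The remaining part of $x^{(3)}$ is independent of $y^{(1)}$ and has noise variance $\eps^2/2$. In both cases, then, we observe $v_k+w_k^{(2)}$, where $v$ is the sum of $s$ and an independent disturbance. The process $v$ is an autoregression with coefficient $\rho$ and noise variance $a\eps^2$. Here $a=3/2$ for the first variance in \eqref{eq:gap}, and $a=2$ for the second.

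The process $s-v/a$ is independent of $(v,w^{(2)})$. So the estimate of $s_k$ is $1/a$ times that of $v_k$, and its variance is
\[
\frac1{a^2}\Big(\frac{a\eps^2}{1-\rho^2}-p\Big),\qquad\text{where}\quad p=\frac{\tilde p}{1+\tilde p},\quad \tilde p=\rho^2p+a\eps^2,\quad p\ge0 .
\]
These equations give $p\le a\eps$ and $(p/\eps)^2+2p/\eps-a\to0$ as $\eps\to0$. Thus $p/\eps\to\sqrt{1+a}-1$, and the variance equals
\[
\frac{\eps}{2(1+\sqrt{1+a})^2}+o(\eps).
\]
The leading term is strictly decreasing in $a$. Hence \eqref{eq:gap} gives $\liminf_k\sE_k\ge c\,\eps^{2\alpha}$ for small $\eps$, with an absolute constant $c>0$.
\end{proof}

The systems in Theorem~\ref{thm:sharp} vary with $\eps$. Joining the shifts end to end gives one fixed system. It shows that the order $\eps^2$ in \eqref{eq:old} can fail without (iii). For $\alpha\ge1/2$ it also shows that $\gamma$ cannot be increased, even if the constant may depend on the system arbitrarily.

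\begin{proposition}\label{prop:fixed}
For each $\alpha>0$ there is a system with $q=m=1$ that satisfies (i), (ii), (iv), (v) and \eqref{eq:poly}, and an increasing sequence of projections with approximation errors $\eps_i\to0$, such that
\[
\lim_{k\to\infty}\sE_k\ge\frac{\eps_i^{4\alpha/(2\alpha+1)}}{\log(1/\eps_i)}\qquad\text{for the $i$th projection.}
\]
\end{proposition}

\begin{proof}
Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of lengths $T_i$, and put $\eps_i=T_i^{-\alpha-1/2}$. Let the lengths grow so fast that
\[
T_{i+1}\ge2T_i,\qquad T_{i+1}^{\min\{\alpha,1/2\}}\ge1/\eps_i,\qquad \log(1/\eps_i)\ge2\cdot4^i .
\]
In \eqref{eq:shift} take $\omega_0=1$, and $a_j=2^{-i}\eps_i$ on $I_i$. Let $\omega_j=1/\eps_i$ at the first index of $I_i$, and $\omega_j=T_i^\alpha$ on the rest of $I_i$. Then $c_{\rm s}\le1+2\sum_i4^{-i}$.

Suppose that $t\ge1$ and $j+t\in I_l$, so that $t\le2T_l$. If $j\in I_l$, then $a_{j+t}/(a_j\omega_j)\le T_l^{-\alpha}$. Otherwise this ratio is at most $\eps_l/\eps_{l-1}\le T_l^{-\alpha}$, where $\eps_0=1$. This proves \eqref{eq:poly}, and hence (v).

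The $i$th projection retains the index $0$ and the blocks $I_1,\dots,I_i$, except for the first index of $I_i$. Its approximation error is $\eps_i$. By \eqref{eq:shifterror}, $\lim_k\sE_k\ge\frac124^{-i}T_i\eps_i^2=\frac124^{-i}\eps_i^{4\alpha/(2\alpha+1)}$.
\end{proof}

\subsection{The damped wave equation}

Let $\sX=H_0^1(0,1)\times L^2(0,1)$, with $\norm{(z,v)}_{\sX}^2=\norm{z'}_{L^2}^2+\norm{v}_{L^2}^2$. Let $\mathcal A(z,v)=(v,z''-\beta v)$ on $(H^2\cap H_0^1)\times H_0^1$, where $\beta>0$. The implicit Euler method with a fixed step $\tau>0$ gives $A=(I-\tau\mathcal A)^{-1}$. Let $\Pi_s$ be the projection onto $V_N\times V_N$, where $V_N$ is spanned by the $N$ interior hat functions of the uniform mesh of size $h=1/(N+1)$.

This is the setting of \cite[Section~5]{Aalto}. There the columns of $B$ are $(0,b_i)$, where the $b_i$ are multiples of $(1-x)\sin\pi x$, $x^2(1-x)$ and $\sin^2(6\pi x)/x$. All three are entire functions of exponential type.

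\begin{proposition}\label{prop:wave}
In this setting, suppose that the columns of $B$ are $(0,b_i)$ with $b_i$ entire of exponential type. Let $C$ be bounded and $S_0$ of trace class. Then there are $c$ and $\mu$, independent of $N$, such that
\[
\limsup_{k\to\infty}\sE_k\le c\,\big(\mu^N/N!\big)^2 .
\]
\end{proposition}

\begin{proof}
We first verify (iii). The operator $A$ is compact. Its eigenvalues are $(1-\tau\lambda)^{-1}$, where $\lambda^2+\beta\lambda+j^2\pi^2=0$ for some $j\ge1$. Its spectral radius is therefore less than one. Thus $S$ is of trace class, and $\sR^k(0)$ increases in trace norm to a fixed point $P\le S$ of $\sR$.

Put $K=K(P)$ and $\Phi=A-KCA$. Equality in \eqref{eq:min} gives $P\ge\Phi P\Phi^*+KK^*$, so $\sum_t\norm{K^*\Phi^{*t}e}^2<\infty$ for every $e\in\sX$. The recursion $\Phi^{*(t+1)}e=A^*\Phi^{*t}e-A^*C^*K^*\Phi^{*t}e$ then shows that $\Phi^{*t}e\to0$. As $\Phi$ is compact, its spectral radius is less than one. By \eqref{eq:min} we also have $\sR^k(0)\le P_k^{(F)}\le P+\Phi^k(S_0-P)\Phi^{*k}$, so $K_k\to K$.

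Next, $S_k\to S$ in trace norm. Applying \eqref{eq:short} to $S_k$, with the operator $Q$ that is optimal for $S$, gives $\limsup_k\tr M_k\le\sigma$. By Theorem~\ref{thm:stable}(a), $\limsup_k\sE_k\le\Lambda\sigma$. Since $\sigma$ does not depend on $S_0$, we may take $S_0=0$ when estimating it.

For $\mu\ge1$ and $f\in C^\infty[0,1]$, put $\norm{f}_\mu^2=\sum_{j\ge0}\mu^{-2j}\|f^{(j)}\|_{L^2}^2$. Let $\sX_1$ be the Hilbert space of pairs $(z,v)\in\sX$ for which $\norm{z}_\mu^2+\norm{v}_\mu^2$ is finite. It contains the columns of $B$ when $\mu$ exceeds the types of the $b_i$. If $(f,g)\in\sX_1$ and $(z,v)=A(f,g)$, then
\[
v=(z-f)/\tau,\qquad z''=a(z-f)-g/\tau,\qquad a=(1+\tau\beta)/\tau^2 .
\]
In particular, $z$ is smooth. Substitute the expression for $z''$ in $\norm{z}_\mu\le\norm{z}_{H^1}+\mu^{-2}\norm{z''}_\mu$, first with the series truncated. For $\mu^2\ge2a$ the term containing $z$ can be absorbed, and
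\[
\norm{z}_\mu\le c\norm{(f,g)}_{\sX}+c\mu^{-2}\big(\norm{f}_\mu+\norm{g}_\mu\big)
\]
with $c$ independent of $\mu$. In the equivalent norm $|(f,g)|_*=\norm{f}_\mu+\mu^{-1}\norm{g}_\mu$ on $\sX_1$, this gives $|Ax|_*\le c\norm{x}_{\sX}+c\mu^{-1}|x|_*$. Fix $\mu$ so large that $c\mu^{-1}\le1/2$. Since $\norm{A^j}$ decays exponentially, so does $|A^jx|_*$ for $x\in\sX_1$. Hence (i) holds, and $\sigma\le c_{\rm s}\delta^2$ by Lemma~\ref{lem:smooth}.

It remains to estimate $\delta$. Let $(z,v)\in\sX_1\cap\ker\Pi$, and let $\zeta\in H_0^1$ solve $\zeta''=v$. Orthogonality to the hat functions says that the second differences of $z$ and $\zeta$ on the mesh vanish. By the boundary conditions, both functions vanish at all $N+2$ nodes. By Rolle's theorem, the real and imaginary parts of $z'$ and $v$ each have at least $N$ distinct zeros in $[0,1]$. For a real function $f$ with $N$ such zeros, the interpolation remainder formula gives $\sup|f|\le\sup|f^{(N)}|/N!$. Finally,
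\[
\sup|f^{(j)}|\le\|f^{(j)}\|_{L^2}+\|f^{(j+1)}\|_{L^2}\le2\mu^{j+1}\norm{f}_\mu .
\]
Therefore $\delta\le c\,\mu^N/N!$.
\end{proof}

The gain comes from replacing $\eps$ by $\delta$. The space $\sX_1$ in this proof contains $(x(1-x),0)$, so $\eps\ge ch$, and \eqref{eq:old} gives only $h^2$ for it. The proposition shows that the power $h^7$ fitted in \cite{Aalto} is not the asymptotic rate for the infinite dimensional model. It does not predict the slope on coarse meshes, since $\mu$ is large when $\tau$ is small.

\section{Conclusions and remarks}

Under (ii), exponential stability of the full state filter is not needed for time-uniform convergence of the reduced-order estimate, but it affects the rate. For a state satisfying (i) and (ii), the error is $o(\delta^2)$ when (iii) holds. When (iii) is replaced by (iv) and (v), the worst-case error at the infinite time limit is of order $\delta^\gamma$.

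The two branches of $\gamma$ correspond to the two examples in the proof of Theorem~\ref{thm:sharp}. For $\alpha>1/2$, the main cost is that discarded components remain in the state for a long time. For $\alpha<1/2$, they do more harm by disturbing the observation of other components.

\subsection{Further work}

Theorem~\ref{thm:main}(b) gives a rate only at the infinite time limit. We do not know whether the same rate holds for $\sup_k\sE_k$, or whether (iv) can be weakened to power boundedness for all $\alpha$. For $\alpha<1/2$, the matching lower bound is proved for a family of systems with uniform constants, and we have not constructed a single system that attains it. Systems that violate both (ii) and (iii) are not treated here.

\appendix
\section{Auxiliary results}

The following lemma relates the decay of correlations to the error of prediction from a finite past. Scalar results of this type go back to Baxter \cite{Baxter} and Ibragimov \cite{Ibragimov}; see the survey \cite{BG}. We include a proof because we need vector valued outputs and uniform constants.

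\begin{lemma}\label{lem:predictor}
Assume (v) with $\alpha>1/2$. Then $\ell_T^+-\ell_\infty\le cT^{-2\alpha}$ for $T\ge1$, where $c$ depends only on $\alpha$ and on upper bounds for $m$, $\norm{C}$ and $c_{\rm d}$.
\end{lemma}

\begin{proof}
Consider the stationary process $x_k=\sum_{j\ge0}A^jBu_{k-j}$, $y_k=Cx_k+w_k$, for $k\in\mathbb Z$. The matrix $\Sigma_T:=\Sigma(\sR^T(S))$ is the error covariance for predicting $y_0$ from $y_{-1},\dots,y_{-T}$. It decreases to the error covariance $\Sigma_\infty\ge I$ for the infinite past, and $\ell_\infty=\log\det\Sigma_\infty$.

Being a causal moving average of white noise, $y$ is purely nondeterministic. Its Wold decomposition \cite{Rozanov} therefore reads $y_k=\sum_{t\ge0}\phi_t\chi_{k-t}$. Here $\chi$ is white noise with covariance $I$, each $\chi_k$ lies in the closed linear span of $\{y_j:j\le k\}$, and $\phi_0\phi_0^*=\Sigma_\infty\le(1+\norm{C}^2c_{\rm d})I$.

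For $t\ge T\ge1$, the matrix $\phi_t$ is the cross covariance of $y_t$ and $\chi_0$. Noise after time $0$ is independent of $\chi_0$. By stationarity, $\phi_t$ is thus also the cross covariance of $CA^Tx_0$ and $\chi_{T-t}$. Bessel's inequality gives
\begin{equation}\label{eq:tail}
\sum_{t\ge T}\norm{\phi_t}_{HS}^2\le\norm{C}^2\theta(T)\le cT^{-2\alpha}.
\end{equation}
Put $s=\min\{1/2,(2\alpha-1)/4\}$. Summing over dyadic blocks yields $\sum_tt^s\norm{\phi_t}\le c$. Hence $\phi(\omega)=\sum_t\phi_te^{it\omega}$ is H\"older continuous of order $s$, with constant $c$. Its partial sum $\phi^{[T]}$ over $t<T$ satisfies $\|\phi-\phi^{[T]}\|_\infty\le cT^{-s}$. We use the operator norm in $\norm{\cdot}_\infty$, and the Hilbert--Schmidt norm and normalized measure in $\norm{\cdot}_2$.

The spectral density of $y$ is $\phi\phi^*\ge I$, so $\psi=\phi^{-1}$ satisfies $\norm{\psi}_\infty\le1$. As $\chi_0$ lies in the closed span of $\{y_j:j\le0\}$, there are polynomials $p_n$ in $e^{i\omega}$ with $\norm{p_n\phi-I}_2\to0$. Then $p_n\to\psi$ in $L^2$. So $\psi$ has no negative Fourier coefficients, and its constant term is $\phi_0^{-1}$.

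Let $F_T$ be the Fej\'er kernel of degree $T-1$, normalized to have integral one, and let $p=F_T*\psi$. Then $\norm{p}_\infty\le1$, the constant term of $p$ is $\phi_0^{-1}$, and
\[
p(\omega)\phi(\omega)-I=\int_{-\pi}^{\pi}F_T(\vartheta)\,\psi(\omega-\vartheta)\big(\phi(\omega)-\phi(\omega-\vartheta)\big)\,d\vartheta .
\]
Since $\int F_T(\vartheta)|\vartheta|^sd\vartheta\le cT^{-s}$, the polynomial $E=I-p\phi^{[T]}$ satisfies $\norm{E}_\infty\le cT^{-s}$. It has degree less than $2T$ and no constant term.

Take $N=\lceil\alpha/s\rceil$ and $\tilde p=(I+E+\dots+E^{N-1})p$. This polynomial has degree at most $2NT$ and constant term $\phi_0^{-1}$, and $\norm{\tilde p}_\infty\le c$. Moreover,
\[
I-\tilde p\phi=E^N-\tilde p\,\big(\phi-\phi^{[T]}\big),
\]
so $\norm{I-\tilde p\phi}_2\le cT^{-\alpha}$ by \eqref{eq:tail}.

The polynomial $\phi_0\tilde p$ has constant term $I$. Applied to $y$, it gives the error of a predictor that uses at most $2NT$ past values. Since $\tilde p\phi-I$ has no constant term,
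\[
\tr\Sigma_{2NT}\le\norm{\phi_0\tilde p\phi}_2^2=\tr\Sigma_\infty+\norm{\phi_0(\tilde p\phi-I)}_2^2\le\tr\Sigma_\infty+cT^{-2\alpha}.
\]
As $\Sigma_\infty\ge I$, concavity of $\log\det$ gives $\ell_{2NT}^+-\ell_\infty\le\tr(\Sigma_{2NT}-\Sigma_\infty)\le cT^{-2\alpha}$. The remaining indices are covered by the monotonicity of $\ell_t^+$ and the bound $\ell_0^+-\ell_\infty\le\norm{C}^2c_{\rm d}$.
\end{proof}

\end{document}
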